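# Monotone Reinforcement Learning with Near-Optimal Regret through Withheld Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Ratchet, an algorithm for episodic Markov decision processes (MDPs) that explores without getting worse. On every MDP, its expected return is nondecreasing from one episode to the next, and with high probability so is the value of the policy it plays. It needs no simulator, restart distribution, or safety margin. With $S$ states, $A$ actions, horizon $H$, and returns in $[0,1]$, its regret over $K$ episodes is $\tilde O(\sqrt{(SAH+H^3)K})$ plus an instance-dependent term that is polylogarithmic in $K$. The leading term is minimax optimal when $H^2\le SA$. The additive term is governed by the time that uniformly random play needs to detect one better policy, and we prove that no monotone learner can avoid it. In the worst case this time is exponential: the minimax regret of monotone learning is $\min\{K,\sqrt{A^HK}\}$, up to factors polynomial in $S$, $A$, $H$, and $\log K$.

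## 1 Introduction

Kakade and Langford [1] asked for a reinforcement learning method that improves at every update and reaches a good policy after a reasonable number of updates. Their answer, conservative policy iteration, relies on restarting from a distribution that already covers the states an optimal policy visits. Monotonic improvement has since guided the design of many algorithms [2, 3, 4, 5]. These algorithms search locally, and the known global guarantees for local search depend on a coverage coefficient that can be exponential in the horizon [6]. Optimistic algorithms need no coverage and attain the minimax regret $\tilde\Theta(\sqrt{SAHK})$ [7, 8, 9], but they may follow an excellent policy with a very poor one. To our knowledge, it has remained open whether one learner can both improve monotonically and explore efficiently.

This paper answers that question for tabular MDPs. Let $G$ be the suboptimality of the uniformly random policy. Let $\tau$, defined in Section 2, be the number of episodes that this policy needs to detect *some* improvement on itself. Our algorithm, Ratchet, is monotone on every MDP. Without knowing $G$ or $\tau$, it has regret

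$$\tilde O\Big(\sqrt{(SAH+H^3)K}+\mathrm{poly}(S,A,H)\,\big(1+G\min\{K,\tau\}\big)\Big).$$

The first improvement need not point toward the optimum; a misleading reward serves equally well. Conversely, every monotone learner pays $G\min\{K,\tau\}$ in the worst case over MDPs with these parameters, up to polynomial factors. The price of monotonicity is therefore the cost of finding the first improvement.

Ratchet does not collect that improvement at once. It holds part of it in reserve and uses the reserve to offset the losses of a non-monotone base learner, whose policies it mixes in with limited weight. These weights grow as the policies' values become known. A separate device makes the expected return exactly monotone, even on MDPs where the differences between policies are too small to measure.

The closest work is on conservative exploration [10, 11]. In particular, Li et al. [12] attain near-optimal regret while keeping every episode's value above a fixed floor, by mixing optimistic policies with a baseline. They require a baseline strictly above the floor, and they allow any fluctuation above it. In our problem there is no initial margin, and the floor rises to meet every policy played. Liu et al. [13] bound each episode's suboptimality by a decreasing function of time, which does not order the values themselves. Monotone expected performance has been studied for bandits [14, 15] and for supervised learning [16, 17], where the learner does not have to navigate to its data.

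Ratchet uses several known techniques. Bousquet et al. [17] degrade a classifier on purpose and remove the degradation gradually. Analyses of stochastic trust-region methods [18, 19] track the objective minus a penalty on the radius, a quantity that can rise either through a successful step or through a smaller radius. Lemma 2 uses similar accounting, except that the penalized quantity is the return the learner actually earns. We evaluate many policies from uniform play as in [20], and our lower bound combines a combination lock with the change of measure used for conservative bandits [10].

## 2 Background

An MDP has $S$ states, $A\ge2$ actions, and $H$ steps per episode. Its initial distribution, transitions, and reward distributions are unknown, and the last two may depend on the step. Rewards lie in $[0,1/H]$, so the return $R$ of an episode lies in $[0,1]$.

A policy is any randomized rule for choosing actions from the history of the current episode. Its value $V(\pi)$ is its expected return, and $V^*$ is the optimal value. A mixture of policies draws one component at the start of the episode, so $V$ is linear under mixing.

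A learner plays policies $\pi_1,\dots,\pi_K$, each chosen from the earlier episodes and its own randomness. It knows $K\ge2$ and has no other source of data. Its regret is $\sum_k(V^*-V(\pi_k))$. We consider two forms of monotonicity, each required on every MDP:

- The learner is *monotone in expectation* if $\mathbb E V(\pi_{k+1})\ge\mathbb E V(\pi_k)$ for all $k<K$.
- It is *$\delta$-monotone* if $V(\pi_1)\le\dots\le V(\pi_K)$ with probability at least $1-\delta$.

Let $\pi_{\rm u}$ choose all actions uniformly, and set

$$v(\pi)\triangleq V(\pi)-V(\pi_{\rm u}),\qquad G\triangleq V^*-V(\pi_{\rm u}).$$

A *probe* is a policy that, at each of $j\ge1$ fixed steps, applies a deterministic map from states to actions, and acts uniformly at the other steps. Write $\omega(\pi)=A^{-j}$. The set $\mathcal P$ of probes has at most $(A^S+1)^H$ elements. Define the *detection time*

$$\tau\triangleq\min_{\pi\in\mathcal P:\ v(\pi)>0}\ \frac1{\omega(\pi)\,v(\pi)^2},\tag{1}$$

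with $\tau=\infty$ if $G=0$. A uniform episode agrees with a probe with probability $\omega(\pi)$, and about $v(\pi)^{-2}$ such episodes reveal its gain. Some probe is optimal, so

$$A/G^2\le\tau\le A^H/G^2.\tag{2}$$

Exponential detection times do not survive small perturbations. Perturb the mean reward of one action at the first step uniformly over an interval of length $\sigma$. With probability at least $1-p$, the probe that takes this action at the first step has $|v|\ge p\sigma/4$. The gains of the $A$ probes of this kind sum to zero, so then $\tau\le16A^3/(p\sigma)^2$.

## 3 Ratchet

Ratchet takes a confidence parameter $\delta\in(0,1)$ and a base learner. Call a run of consecutive episodes in which the base learner plays one policy a *batch*. The base learner must satisfy the following condition, with $\iota$ as in Table 1.

**Condition 1.** *There are $D,\Gamma,P\ge1$ such that each $\epsilon\in[1/(50K),1]$ has a known run length $T$ with*

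$$\iota/\epsilon^2\le T\le\Gamma/\epsilon^2+P/\epsilon.$$

*In $T$ episodes, the base learner uses at most $D$ batches and, with probability at least $1-e^{-\iota}$, has regret at most $\epsilon T$.*

Zhang, Jiang, Zhou, and Ji [21, Theorem 1] give a learner that uses $O(H+\log\log T)$ batches. In our normalization, its regret is at most $\sqrt{SAHT}+\mathrm{poly}(S,A,H)\,T^{3/8}$ with any prescribed confidence, up to factors polylogarithmic in the parameters and the inverse failure probability. Our model reduces to one with a fixed initial state and known rewards: add a step at each end, round each reward randomly to $\{0,1/H\}$, and store the result in the next state. Since $xT^{3/8}\le\sqrt T+x^4$, Condition 1 holds with

$$D=\tilde O(H),\qquad\Gamma=\tilde O(SAH),\qquad P=\tilde O(\mathrm{poly}(S,A,H)).\tag{3}$$

Throughout, $\tilde O$ hides factors polylogarithmic in $S,A,H,K$, and $1/\delta$.

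Algorithm 1 gives the outline. Section 3.1 fixes notation, and Sections 3.2–3.4 describe the parts.

> **Algorithm 1** Ratchet
>
> 1. With probability $\delta/2$, follow the drift rule (Section 3.4) for all $K$ episodes. Otherwise continue.
> 2. Play $\pi_{\rm u}$ until the search (Section 3.2) returns a triple $(\pi_+,\pi_-,r)$.
> 3. Still playing $\pi_{\rm u}$, generate $L(J+1)$ coins (Section 3.4).
> 4. Run Algorithm 2 repeatedly, each time on the latest triple. Whenever it plans a policy $\mu$ for a round, look at the next unused coin.
>    - If the coin is a success, play $\mu$ throughout the round.
>    - Otherwise, play the mirror $\mu^\circ$ (Section 3.4) throughout the round, and halt.

**Table 1:** Parameters of Ratchet. The last three depend on the current reserve $r$.

| name | role | value |
|---|---|---|
| $\beta$ | failure probability | $\delta/(6AS^2H^3K^3)$ |
| $\iota$ | confidence level for the epochs | $\ln(40K^2/\beta)$ |
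| $\Lambda$ | confidence level for the search | $\ln(2K\lvert\mathcal P\rvert A^{2H}/\beta)=\tilde O(SH)$ |
| $\rho$ | level of the test behind each coin | $A^{-H}$ |
| $L$ | bound on the number of epochs | $\lceil\log_2K\rceil+2$ |
| $J$ | largest round index in an epoch | $D(L+83)$ |
| $\epsilon$ | accuracy of the base learner | $r/50$ |
| $\eta$ | tolerance for estimation error | $r/(40J)$ |
| $m$ | length of a round | $\lceil\max\{T/D,\ 4\iota/\eta^2\}\rceil$ |

### 3.1 Notation

An *epoch* is one call to Algorithm 2. A *round* is a block of $m$ episodes with one policy. To *halt* is to play $\pi_{\rm u}$ in all remaining episodes. The algorithm ends after $K$ episodes, wherever it is.

Each epoch starts from two policies $\pi_+,\pi_-$ and a number $r>0$, the *reserve*. Write $V_\pm=V(\pi_\pm)$. The triple $(\pi_+,\pi_-,r)$ is *sound* if

$$|V_+-V_--r|\le r/10.\tag{4}$$

A sound triple has $r\le10/9$.

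Let $\pi^{h,s,a}$ take action $a$ in state $s$ at step $h$ and act uniformly elsewhere. The analysis uses

$$g(h,s,a)\triangleq v(\pi^{h,s,a}),\qquad\Delta\triangleq\max_{h,s,a}|g(h,s,a)|,\qquad W\triangleq\sup_\pi|v(\pi)|.$$

### 3.2 Finding a first improvement

For a probe $\pi$ and a uniform episode, let $X$ indicate that the actions agree with $\pi$ at all the steps it controls. The likelihood ratio of $\pi$ to $\pi_{\rm u}$ is $X/\omega(\pi)$, so

$$Z(\pi)\triangleq\big(X/\omega(\pi)-1\big)R$$

has mean $v(\pi)$. Let $\bar Z_t(\pi)$ be its average over the first $t$ episodes. The search stops at the first $t$ at which some probe satisfies

$$\omega(\pi)\,t\ge\Lambda\qquad\text{and}\qquad\bar Z_t(\pi)\ge30\sqrt{\frac{\Lambda}{\omega(\pi)\,t}}.\tag{5}$$

It returns $(\pi,\pi_{\rm u},\bar Z_t(\pi))$.

Checking every probe takes exponential time. If $\mathcal P$ is restricted to probes that control one step, the maximization separates over states and takes polynomial time. Theorem 1 then holds with the minimum in (1) restricted in the same way.

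### 3.3 Paying for exploration

Each epoch runs a fresh copy of the base learner inside a mixture with $\pi_+$ and $\pi_-$. Shifting weight between these two keeps the mixture's estimated value on a slowly rising schedule. The weight $\lambda$ on the base learner's policy has two limits. The first keeps that policy's estimation error from mattering, and the second keeps its estimated loss within what the reserve can offset.

> **Algorithm 2** One epoch, given $(\pi_+,\pi_-,r)$
>
> 1. *Round 0.* Plan $\frac12(\pi_++\pi_-)$. Let $\hat V_+$ and $\hat V_-$ be the mean returns of the two components in this round.
> 2. Start the base learner with accuracy $\epsilon$. For $i=1,2,\dots$, until it has received $T$ episodes:
>    - Let $\pi$ be the policy of its current batch. Let $N$ be the number of episodes it has received in this batch, $\hat V$ their mean return, and $e=\min\{1,\sqrt{\iota/N}\}$. If $N=0$, set $\hat V=0$ and $e=1$.
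>    - *Expand.* If $\hat V-\hat V_+\ge\max\{2r,20e\}$, return $(\pi,\ \pi_+,\ \hat V-\hat V_+)$.
>    - Set $u=|\hat V-\hat V_+|+r$, $\ \lambda=\min\{\eta/e,\ r/(10u)\}$, and $y_i=\frac12(\hat V_++\hat V_-)+4\eta i$.
>    - Solve $\lambda\hat V+(1-\lambda)\big(\theta\hat V_++(1-\theta)\hat V_-\big)=y_i$ for $\theta\in[0,1]$.
>    - *Round $i$.* Plan $\lambda\pi+(1-\lambda)\big(\theta\pi_++(1-\theta)\pi_-\big)$. Afterward, pass the episodes in which $\pi$ was drawn to the base learner, in order, until its batch ends. Discard the rest.
> 3. *Shrink.* Let $\bar\pi$ be the uniform mixture of the base learner's $T$ policies and $\bar V$ the mean of its $T$ returns. Set $w=r/(2(\bar V-\hat V_-))$. Return $(\bar\pi,\ (1-w)\bar\pi+w\pi_-,\ r/2)$.

Ratchet also halts if $r>2$, if a required quantity is undefined, if $\theta$ or $w$ is not in $[0,1]$, if a round with $i>J$ is called for, or if no coin is left.

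Every reserve is at least $K^{-1/2}$, so Condition 1 always applies. For the first reserve this follows from (5). Expansions increase $r$. Finally, an epoch that completes round 0 has $m\le K$, and hence $r/2\ge\eta\ge K^{-1/2}$.

### 3.4 Cancelling false alarms

The search and the epochs suffice for $\delta$-monotonicity. For monotonicity in expectation, their rare failures must be paid for as well.

The *drift rule*, a form of Cross's reinforcement rule [14], supplies the payment. It plays $\pi_{\rm u}$ once, observing states $s_h$, actions $a_h$, and return $R$. In episode $k$ it plays the mixture $\frac1H\sum_h\pi^{h,s_h,a_h}$ with weight $R(k-1)/K$, and $\pi_{\rm u}$ with the remaining weight.

This rule gains an amount quadratic in $\Delta$. Exploring after an erroneous search could lose an amount linear in $\Delta$. As $\Delta\to0$, no fixed error probability would be small enough. Mirrors and coins remove the linear term.

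For a history $\xi_h$ ending with the $h$th action, let $\mu(\xi_h)$ be the probability that policy $\mu$ takes the actions in $\xi_h$ when shown its states and rewards. Then $\mu(\xi_0)=1$ and $\sum_{a_h}\mu(\xi_h)=\mu(\xi_{h-1})$. Every nonnegative function with these properties defines a policy, and $V$ is linear in this function. Define the *mirror* of $\mu$ by

$$\mu^\circ(\xi_h)\triangleq\frac{A^{-h}-\rho\,\mu(\xi_h)}{1-\rho}.$$

It is nonnegative because $\rho=A^{-H}$, so it is a policy. Its gain is

$$v(\mu^\circ)=-\frac{\rho}{1-\rho}\,v(\mu).\tag{6}$$

Playing $\mu$ with probability $\rho$, and its mirror otherwise, thus has exactly the value of uniform play. We want a coin that succeeds with probability $\rho$ when actions do not matter, and with probability near one when the search was right.

Suppose the search stopped at time $t$. To generate one coin, play $t$ fresh pairs of uniform episodes. For each pair whose first episode agrees with the returned probe, draw a bit with mean $(1+R-R')/2$, where $R$ and $R'$ are the pair's returns. Suppose this gives $n$ bits. The coin is a *success* if their sum, plus an independent uniform variable on $[0,1]$, exceeds a threshold $z_n$. We choose $z_n$ so that $n$ fair bits would give a success with probability exactly $\rho$. These episodes are used for nothing else.

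## 4 Monotonicity and regret

The proof rests on four lemmas. The search returns a sound triple in about $\Lambda\tau$ episodes (Lemma 1). From a sound triple, the epochs rise monotonically toward the optimum (Lemma 2). The coins let them do so, and are nearly neutral when all policies have nearly the same value (Lemma 3). The drift rule covers the remaining loss (Lemma 4).

**Theorem 1.** *Under Condition 1, Ratchet is monotone in expectation and $\delta$-monotone. On every MDP, with probability at least $1-\delta$, its regret is*

$$\tilde O\Big(\sqrt{(\Gamma+D^3)K}+G\min\{K,\ (\Gamma+D^3+SHD)\,\tau\}+P^2\Big).$$

*With the base learner in (3), this is*

$$\tilde O\Big(\sqrt{(SAH+H^3)K}+G\min\{K,\ (SAH+SH^2+H^3)\,\tau\}+\mathrm{poly}(S,A,H)\Big).$$

*Proof.* **High-probability monotonicity.** Condition on the search returning a sound triple. At most $K$ coins are used. By Lemma 3, all are successes except with probability $Ke^{-\Lambda}\le\beta/2$. Hence, with conditional probability at least $1-\beta$, every round is played as planned and the conclusions of Lemma 2 hold. The values $V(\pi_k)$ are then nondecreasing, because the first epoch has $\pi_-=\pi_{\rm u}$. If the search never stops, the values are constant.

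Adding the probabilities that the drift rule is chosen and that Lemma 1 fails, the total failure probability is at most $\delta/2+2\beta\le\delta$.

**Regret.** Suppose none of these failures occurs. An epoch with reserve $r$ lasts at most

$$(J+1)m=\tilde O\big((\Gamma+D^3)/r^2+P/r\big)\tag{7}$$

episodes. The search lasts $t\le1090\Lambda\tau$ episodes, and the coins take $2tL(J+1)=\tilde O(SHD\tau)$ more. By (5), the first reserve is at least $30\sqrt{\Lambda/t}\ge0.9/\sqrt\tau$, and the reserve does not decrease before the first shrink. Since $P\sqrt\tau\le P^2+\tau$, the number of episodes before the first shrink is

$$\tilde O\big((\Gamma+D^3+SHD)\,\tau+P^2\big).$$

It is also at most $K$. By monotonicity, each of these episodes has regret at most $G$.

In a later epoch, each episode has regret at most $r$. By (7) and the inequality $\min\{rK,x/r\}\le\sqrt{xK}$, such an epoch contributes $\tilde O(\sqrt{(\Gamma+D^3)K}+P)$. There are at most $L$ epochs, which proves the regret bound.

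**Monotonicity in expectation.** Fix $k<K$ and let $I=V(\pi_{k+1})-V(\pi_k)$. Suppose first that the drift rule is not chosen, and let $\mathcal G$ be the outcome of the search. If the search never stops, then $I=0$.

If it returns a sound triple, the first part of the proof gives $\mathbb E[I\mid\mathcal G]\ge-\beta$. In this case $\Delta$ cannot be very small. Let $\pi$ be the returned probe and $\omega=\omega(\pi)$. By (4) and (5), $v(\pi)\ge(\omega t)^{-1/2}$ and $\omega t\ge1$. Lemma 4 then gives $\Delta\ge\omega\,v(\pi)/(SH)\ge1/(SHK)$. Therefore

$$\mathbb E[I\mid\mathcal G]\ge-\beta\,(SHK)^2\Delta^2.\tag{8}$$

Now suppose the returned triple is not sound, and let $q$ be the coins' success probability. Number the rounds of the whole run by $l=1,2,\dots$, and let $\mu_l$ be the policy planned for round $l$. The existence of this round, the episodes it occupies, and $\mu_l$ are all fixed before coin $l$ is examined. Given $\mathcal G$, they are independent of that coin. Episodes outside all rounds use $\pi_{\rm u}$. So, by (6),

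$$\mathbb E[v(\pi_k)\mid\mathcal G]=\frac{q-\rho}{1-\rho}\,\sum_l\mathbb E\big[\mathbf 1\{k\in\text{round }l\}\,v(\mu_l)\mid\mathcal G\big].$$

By Lemma 3 and $\rho\le1/2$, this has absolute value at most $KW^2$. The same holds for $k+1$. Lemma 4 gives $W\le SHA^H\Delta$, so

$$\mathbb E[I\mid\mathcal G]\ge-2K(SH)^2A^{2H}\Delta^2.\tag{9}$$

By Lemma 1, this case has probability at most $\beta A^{-2H}$.

Combining (8) and (9) with the gain of the drift rule from Lemma 4,

$$\mathbb E I\ge\Big(\frac{\delta}{2AHK}-3\beta(SHK)^2\Big)\Delta^2=0.\qquad\blacksquare$$

**Lemma 1.** *With probability at least $1-\beta A^{-2H}$, the search lasts at most $1090\Lambda\tau$ episodes, and any triple it returns is sound.*

We prove this in Appendix A.

**Lemma 2.** *Start the epochs from a sound triple, and play every round as planned. With probability at least $1-\beta/2$:*

1. *Ratchet does not halt, and at most $L$ epochs begin.*
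2. *The planned policies have nondecreasing values, none below the initial $V_-$.*
3. *In each epoch after the first shrink, every planned policy has value at least $V^*-r$.*

*Proof.* **A good event.** When a batch begins, draw an infinite i.i.d. sequence of episodes from its policy, and let the base learner read a prefix of it. If an epoch is cut short, complete the base learner's run in this way for the purposes of the analysis. Consider the following events.

- Each run of the base learner has regret at most $\epsilon T$ and satisfies $|\bar V-V(\bar\pi)|\le\epsilon$.
- For $\pi_+$, $\pi_-$, and each batch policy that is played, the mean of its first $N$ returns is within $\sqrt{\iota/N}$ of its value, for all $N\le K$.
- In each completed round 0, both components are drawn at least $m/4$ times. In each other completed round, $\pi$ is drawn at least $\lambda m/2$ times.

For the first event, use Condition 1 and Azuma's inequality with $T\ge\iota/\epsilon^2$. For the second, use Hoeffding's inequality. For the third, use Chernoff's bound: $u\le3$ gives $\lambda\ge\eta$, so $\lambda m\ge8\iota$. There are at most $K$ epochs, $K$ rounds, and $K$ batches played. The total failure probability is thus at most $(3K+6K^2+2K)e^{-\iota}\le\beta/2$.

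Assume that all three events hold. Then $|\hat V_\pm-V_\pm|\le\eta$ and $|\hat V-V(\pi)|\le e$ throughout. We analyze one epoch with a sound triple, noting that $\eta\le r/3000$.

**At most $J$ rounds follow round 0.** Consider a batch of length $n$ whose policy has suboptimality $b=V^*-V(\pi)$. We count the completed rounds that leave this batch unfinished.

Suppose such a round has $\lambda=\eta/e$. Since $\lambda\le1/10$, it starts with $e\ge10\eta\ge K^{-1/2}$. It ends with

$$N\ge\frac{\lambda m}{2}\ge\frac{2\iota}{\eta e}\ge\frac{20\iota}{e^2},$$

so it divides $e$ by at least 4. There are at most $L$ such rounds in the batch.

Otherwise $\lambda=r/(10u)<\eta/e$, so $e<u/(4J)\le u/40$. Put $x=\hat V-\hat V_+$. If $x\ge2r$, then $20e\le u/2\le x$, and the epoch would have expanded. Hence $x<2r$. Also $-x\le b+e+\eta$. Therefore $u\le b+e+3r$, which gives $u\le4(b+r)$. The round supplies at least $mr/(80(b+r))$ episodes, so there are at most $80n(b+r)/(mr)$ such rounds.

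Add one last round per batch and sum over batches. Since $\sum n=T$, $\sum nb\le\epsilon T$, and $T/m\le D$, the number of rounds called for is at most

$$D(L+1)+\frac{80(\epsilon+r)T}{mr}\le D(L+1)+82D=J.$$

**The weight $\theta$ exists.** Let $\hat M=\frac12(\hat V_++\hat V_-)$. By soundness, $\hat V_+-\hat M=\hat M-\hat V_-$ lies in $[0.44r,0.56r]$. For $i\le J$ we have $0\le y_i-\hat M\le r/10$. Hence $|y_i-\hat V_+|\le r$ and $|y_i-\hat V|\le u$. The solution $z$ of $\lambda\hat V+(1-\lambda)z=y_i$ satisfies

$$|z-y_i|=\frac{\lambda}{1-\lambda}\,|y_i-\hat V|\le\frac r9.$$

So $z\in[\hat V_-,\hat V_+]$, as required.

**Values rise within the epoch.** Round 0 has value $M=\frac12(V_++V_-)$, which is within $\eta$ of $\hat M$. Round $i\ge1$ has value within $\lambda e+\eta\le2\eta$ of $y_i=\hat M+4\eta i$. The values are therefore nondecreasing. They lie between $M\ge V_+-0.55r$ and

$$M+r/10+3\eta\le V_+-0.34r.\tag{10}$$

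**Values rise between epochs, and soundness is preserved.** After an expansion, the new reserve $r'\ge2r$ satisfies

$$|V(\pi)-V_+-r'|\le e+\eta\le r'/10.$$

The new triple is sound, and its round 0 has value at least $V_+$, which exceeds (10).

At a shrink, $V(\bar\pi)\ge V^*-\epsilon$. Hence $\bar V-\hat V_-\ge0.9r-2\epsilon-\eta\ge r/2$, so $w\in(0,1]$. The new pair's gap is $w(V(\bar\pi)-V_-)$, which differs from $r/2$ by at most $\epsilon+\eta\le r/20$. The new triple is sound. Its round 0 has value at least

$$V^*-\epsilon-0.55\,(r/2)=V^*-0.295r.$$

This exceeds (10), and it is within the new reserve $r/2$ of $V^*$.

**Conclusion.** By induction, all triples are sound and claim 2 holds. An epoch that follows a shrink has $V^*-V_+\le r/25$. It cannot expand, since that would require $V(\pi)\ge V_++1.8r$. Every epoch after the first shrink therefore follows a shrink, which proves claim 3.

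The reserve stays in $[K^{-1/2},10/9]$. It at least doubles in each epoch before the first shrink, and halves in each epoch from then on. So at most $1+2\log_2(10\sqrt K/9)\le L$ epochs begin, and the coins do not run out. We have now excluded every reason to halt. $\blacksquare$

This proof uses only that returns are bounded and that policies can be mixed. Given a sound triple, it applies beyond tabular MDPs, to any model class with a learner satisfying Condition 1.

**Lemma 3.** *Given any outcome in which the search stops, the coins are i.i.d. with a success probability $q$ that satisfies $|q-\rho|\le KW/2$. If the returned triple is sound, then $q\ge1-e^{-\Lambda}$.*

This proof is also in Appendix A.

**Lemma 4.** *If a policy $\pi$ acts uniformly outside a fixed set of $j$ steps, then $|v(\pi)|\le SHA^j\Delta$. In particular, $W\le SHA^H\Delta$. Under the drift rule,*

$$\mathbb E V(\pi_{k+1})-\mathbb E V(\pi_k)\ge\frac{\Delta^2}{AHK}.$$

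*Proof.* Let $d_h(s)$ be the probability that $\pi_{\rm u}$ is in state $s$ at step $h$, and let $\mathrm{Adv}_h(s,a)$ be the advantage function of $\pi_{\rm u}$. The performance difference lemma [1] states that every policy satisfies

$$v(\pi)=\sum_h\mathbb E_\pi\,\mathrm{Adv}_h(s_h,a_h).$$

It follows that $g(h,s,a)=d_h(s)\mathrm{Adv}_h(s,a)$, and so $\sum_ag(h,s,a)=0$. A policy that is uniform outside $j$ steps has likelihood ratio at most $A^j$ to $\pi_{\rm u}$. It therefore reaches $s$ at step $h$ with probability at most $A^jd_h(s)$. Summing over $h$ and $s$ proves the first claim.

In a uniform episode,

$$\mathbb E[R\,\mathbf 1\{s_h=s,a_h=a\}]=\frac1A\Big(\mathbb E[R\,\mathbf 1\{s_h=s\}]+g(h,s,a)\Big).$$

The first term in parentheses does not depend on $a$. Hence, under the drift rule,

$$\mathbb E\,v(\pi_k)=\frac{k-1}{HK}\sum_{h,s,a}\mathbb E[R\,\mathbf 1\{s_h=s,a_h=a\}]\,g(h,s,a)=\frac{k-1}{AHK}\sum_{h,s,a}g(h,s,a)^2.$$

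The last sum is at least $\Delta^2$. $\blacksquare$

## 5 Lower bounds

We now show that the term $G\min\{K,\tau\}$ is necessary across the range (2), up to polynomial factors. Either form of monotonicity forces it, whatever policy the learner starts from.

**Theorem 2.** *Let $S\ge2$ and $A^{H-1}\ge16$. Suppose a learner is monotone in expectation or $\frac18$-monotone. Let $0<G_0\le1/(4H)$ and $16A/G_0^2\le\tau_0\le A^H/G_0^2$. Then there is an MDP with deterministic transitions, $G\le G_0$, and $\tau\le\tau_0$, on which the learner's expected regret is at least*

$$\frac{G_0}{8}\min\Big\{K,\ \frac{\tau_0}{1200AH^2}\Big\}.$$

*Proof.* Set $b=HG_0/2$ and $\gamma=2H\sqrt{A/\tau_0}$. The assumptions give

$$\gamma\le b\le\tfrac18,\qquad b^2A^{-H}\le\gamma^2/(16A).\tag{11}$$

Fix an action sequence $x=(x_1,\dots,x_H)$. The process starts in state 1 and stays there as long as the actions follow $x$. After any deviation it moves permanently to state 2. All rewards are zero except the last, which is $1/H$ times a Bernoulli variable. We define two MDPs by the mean of this variable:

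$$M^-:\ \ \tfrac12-b\,\mathbf 1\{a_{1:H}=x\},\qquad\quad M^+:\ \ \tfrac12+b\,\mathbf 1\{a_{1:H}=x\}+\gamma\,\mathbf 1\{a_H=x_H\}.$$

In $M^+$ we have $G\le(b+\gamma)/H\le G_0$. The probe that plays $x_H$ at the last step gains at least $\gamma/(2H)$, so $\tau\le4AH^2/\gamma^2=\tau_0$.

Let $p_k$ be the probability that $\pi_k$ plays $x$. The policy $\pi_1$ is chosen without data, and the observations that precede its actions along $x$ are the same for every $x$. So the values of $p_1$ sum to one over the $A^H$ choices of $x$. Choose $x$ with $\mathbb Ep_1\le A^{-H}$.

Let

$$K'=\min\{K,\lceil1/(300\gamma^2)\rceil\},\qquad n=\lceil8K'A^{-H}\rceil.$$

Let $N$ count the plays of $x$ in the first $K'$ episodes. We claim that $\mathbb P_-(N\ge n)\le1/4$.

In $M^-$, $V(\pi_k)=(\frac12-bp_k)/H$. If the learner is monotone in expectation, then $\mathbb E_-p_k\le\mathbb Ep_1$. So $\mathbb E_-N\le K'A^{-H}$, and Markov's inequality proves the claim. If the learner is $\frac18$-monotone, let $N'$ count only the plays in episodes with $p_k\le p_1$. Then $\mathbb E_-N'\le K'A^{-H}$, and $N=N'$ with probability at least $7/8$. The claim follows again.

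Stop the interaction just before the last reward of episode $K'$, or just before the last reward of the $n$th play of $x$, whichever comes first. The stopped history determines whether $N\ge n$. It contains at most $K'-1$ Bernoulli rewards, of which at most $n-1$ follow a play of $x$.

Bernoulli divergences satisfy $\mathrm{kl}(p,p')\le6(p-p')^2$ for $p'\in[\frac12,\frac34]$. Also, $n-1\le16(K'-1)A^{-H}$, including when $K'=1$. By the chain rule and (11), the divergence of the stopped history under $M^-$ from that under $M^+$ is at most

$$6(K'-1)\gamma^2+54(n-1)b^2\le33(K'-1)\gamma^2\le\tfrac18.$$

Pinsker's inequality now gives $\mathbb P_+(N\ge n)\le1/2$. Since $n-1\le K'/2$, we obtain $\mathbb E_+[K'-N]\ge K'/4$. In $M^+$, episode $k$ has regret at least $(1-p_k)b/H$. The expected regret is therefore at least $bK'/(4H)=G_0K'/8$. $\blacksquare$

**Corollary 1.** *Let $S\ge2$ and $A^{H-1}\ge16$. Among learners that are monotone in expectation, or $\frac18$-monotone, or both, the minimax expected regret lies between*

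$$\frac cH\min\{K,\sqrt{A^{H-1}K}\}\qquad\text{and}\qquad\min\big\{K,\ \mathrm{poly}(S,A,H)\,\tilde O(\sqrt{A^HK})\big\},$$

*where $c>0$ is an absolute constant.*

*Proof.* For the lower bound, apply Theorem 2 with $G_0=\frac1H\min\{\frac14,\sqrt{A^{H-1}/K}\}$ and $\tau_0=A^H/G_0^2$. For the upper bound, apply Theorem 1 with $\delta=1/(8K)$. By (2), every $B\ge1$ satisfies

$$G\min\{K,B\tau\}\le\min\{GK,\ BA^H/G\}\le\sqrt{BA^HK}.\qquad\blacksquare$$

## 6 Conclusions

Monotonic improvement and efficient exploration are compatible once a learner can detect a single improvement over random play. Ratchet turns that improvement into near-optimal regret, and it remains monotone on MDPs where no improvement can be detected. The waiting time is unavoidable in the worst case, where it makes monotone learning exponentially more costly than unconstrained learning, even with two states and deterministic transitions.

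Three gaps remain. Ratchet needs to know $K$. Its leading term matches the unconstrained minimax rate only when $H^2\le SA$. Finally, our upper and lower bounds on the additive term differ by a polynomial in $S$, $A$, and $H$.

## A Additional proofs

*Proof of Lemma 1.* Fix a probe $\pi$, and write $\omega=\omega(\pi)$. Then $\mathbb EZ^2\le1/\omega$ and $|Z-\mathbb EZ|\le2/\omega$. If $\omega t\ge\Lambda$, Bernstein's inequality shows that, with probability at least $1-2e^{-\Lambda}$,

$$|\bar Z_t(\pi)-v(\pi)|\le\sqrt{\frac{2\Lambda}{\omega t}}+\frac{4\Lambda}{3\omega t}\le3\sqrt{\frac{\Lambda}{\omega t}}.$$

A union bound over probes and $t\le K$ gives failure probability at most $2K|\mathcal P|e^{-\Lambda}=\beta A^{-2H}$.

When all these bounds hold, (5) implies $|\bar Z_t(\pi)-v(\pi)|\le\bar Z_t(\pi)/10$, which is soundness. For the probe attaining (1), every $t\ge33^2\Lambda\tau$ satisfies $\sqrt{\Lambda/(\omega t)}\le v(\pi)/33$. Both parts of (5) then hold. The search thus lasts at most $\lceil1089\Lambda\tau\rceil\le1090\Lambda\tau$ episodes. $\blacksquare$

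*Proof of Lemma 3.* Suppose the search stops at time $t$ with probe $\pi$ and reserve $r$, and write $\omega=\omega(\pi)$. The coins use disjoint sets of fresh episodes, so they are i.i.d. Consider one of them.

Its number of bits $n$ is binomial with parameters $t$ and $\omega$. A uniform episode, conditioned on agreeing with $\pi$, is distributed as an episode of $\pi$. Given $n$, the bits are therefore independent with mean $(1+v(\pi))/2$. Their law is within total variation distance $n|v(\pi)|/2\le KW/2$ of the law of $n$ fair bits. Fair bits give a success with probability $\rho$ for every $n$, including $n=0$. This proves the first claim.

Now suppose the triple is sound, so that $v(\pi)\ge0.9r$ and $r\le10/9$. By (5), $\omega t\ge900\Lambda/r^2\ge729\Lambda$. Chernoff's bound gives $n\ge450\Lambda/r^2$ except with probability $e^{-91\Lambda}$. For such $n$, the expected sum of the bits is at least

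$$n/2+0.45\,nr\ge n/2+9\sqrt{n\Lambda}.$$

Since $\rho>e^{-\Lambda}$, Hoeffding's inequality for fair bits gives

$$z_n\le n/2+\sqrt{n\Lambda/2}+1\le n/2+2\sqrt{n\Lambda}.$$

By Hoeffding's inequality again, the sum fails to exceed $z_n$ with probability at most $e^{-98\Lambda}$. Hence $1-q\le e^{-91\Lambda}+e^{-98\Lambda}\le e^{-\Lambda}$. $\blacksquare$
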